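# Sharp thresholds for the GCV stopping rule in subspace projection regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace projection regularization solves a Bayesian linear inverse problem with $m$ observations by generalized Golub–Kahan bidiagonalization. One of its stopping rules minimizes a generalized cross-validation (GCV) function that charges one degree of freedom per step. We determine when this rule works. We assume exact arithmetic, Gaussian signal and noise, and regularly decaying generalized singular values $\gamma_i$. The noise level tends to zero, and the rank $r$ grows faster than the number of recoverable components. For exponential decay, the GCV minimizer is order optimal in probability. For polynomial decay, it fits asymptotically as much noise as the unregularized solution. If $r/m\to\rho<1$, the transition occurs among the spectra $\log(1/\gamma_i)\sim\alpha\log^2 i$, at $2\alpha\log(1+\sqrt{1-\rho})=1$. If $r=m$, it occurs at $\log(1/\gamma_i)\sim(\pi^2/4)\,i/\log i$. We also find the thresholds for $m-r=o(m)$ and for a capped search. Finally, we give a corrected rule that uses one simulated noise vector and is order optimal throughout the model.

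**Keywords** Bayesian inverse problem · generalized Golub–Kahan bidiagonalization · LSQR · generalized cross-validation · early stopping

**Mathematics Subject Classification** 65F22 · 65F10 · 62F15

## 1 Introduction

Many reconstruction tasks lead after discretization to the model
$$b=Ax+\epsilon,\qquad \epsilon\sim\mathcal N(0,M),$$
where $A\in\mathbb R^{m\times n}$ is ill conditioned and has rank $r$. Under a prior $x\sim\mathcal N(0,\lambda^{-1}N)$, the posterior mean solves
$$\min_x\ \|Ax-b\|_{M^{-1}}^2+\lambda\|x\|_{N^{-1}}^2 .\tag{1.1}$$

H. Li's algorithm genGKB_SPR [14] avoids choosing $\lambda$. It uses the generalized Golub–Kahan bidiagonalization (gen-GKB) [1,4] to minimize $\|Ax-b\|_{M^{-1}}$ over the Krylov subspace $\mathcal K_k(NA^\top M^{-1}A,\,NA^\top M^{-1}b)$, and it stops early. When $M$ and $N$ are identity matrices, it is LSQR [16]. One of the stopping rules of [14] selects the iterate $x_k$ that minimizes
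$$\mathrm{GCV}(k)=\frac{R_k}{(m-k)^2},\qquad R_k=\|Ax_k-b\|^2_{M^{-1}} .\tag{1.2}$$
The rule costs nothing extra and needs no noise level, but its record in [14, Table 5.2] is mixed. For inverse diffusion it stops at step 98, and the best step is 96. For spherical tomography it stops at step 67 instead of 25, with six times the smallest error. We ask which property of the problem decides whether (1.2) works.

GCV [7] is well understood for linear methods. K.-C. Li [15] proved its asymptotic optimality for prediction. Jahn and Kirilin [11] proved that formula (1.2), applied to the truncated SVD with $k\le m/2$, gives order optimal reconstructions under polynomial decay. Patil, Wu and Tibshirani [17] showed that GCV misestimates the risk of gradient descent under a proportional random design, which is a different setting.

For Krylov methods, the trace $k$ in (1.2) treats a data-dependent projection as fixed. This approximation and its alternatives are discussed in [3,5,9,18]. Krämer and Sugiyama [13] computed unbiased degrees of freedom for the equivalent partial least squares method, and observed in simulations that the count $k$ leads to overfitting. Jia [12] relates the behavior of the Ritz values to the degree of ill-posedness. Hucker and Reiß [10] obtain optimal rates under white noise for a discrepancy rule, which needs the noise level and a restriction on the dimension. We know of no earlier theorem that says when the minimizer of (1.2) is a good Krylov iterate.

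Our results hold in the asymptotic model of Section 2. They are as follows.

- Suppose that $\log(\gamma_{k}/\gamma_{k+1})\sim\kappa(\log k)/k$, allowing $\kappa=0$ and $\kappa=\infty$ as limiting cases. Each step then fits about $\mu=e^{1/\kappa}$ noise components, whereas (1.2) charges for one. If $r/m\to\rho$, the rule is order optimal for $\mu<1+\sqrt{1-\rho}$. It collapses to the unregularized fit for $\mu>1+\sqrt{1-\rho}$. Theorem 4.1 also covers a search capped well beyond the optimal iteration.
- For $\mu=\rho=1$, the outcome depends on $m-r$ (Theorem 4.2). The threshold for $m=r$ involves the constant $\pi^2/4$. One extra observation moves it to decay of about $e^{-\sqrt i}$, and at criticality the probability of collapse is given by a chi-square law.
- Replacing $k$ by a randomized Tikhonov trace, at a parameter computed from the bidiagonal matrix, gives an order optimal rule for every spectrum in the model (Theorem 5.1).

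The main tool is a Markov-type inequality with random weights (Lemma 3.2), which limits the amount of noise that $k$ steps can fit.

Section 2 sets up the model, and Section 3 estimates the residual norms. Section 4 proves the thresholds. Section 5 treats the corrected rule, and Section 6 concludes.

## 2 The iterates in GSVD coordinates

Let $M^{-1}=L_M^\top L_M$. The generalized singular value decomposition (GSVD) gives $L_MAZ=U_A\Sigma_A$. Here $U_A$ is orthogonal, the columns $z_i$ of $Z$ are $N^{-1}$-orthonormal, and $\Sigma_A$ is diagonal with nonzero entries $\gamma_1\ge\dots\ge\gamma_r$. Write $x_{\rm true}=\sum c_iz_i$ and $y=U_A^\top L_Mb$. Then
$$y_i=\gamma_ic_i+\xi_i\quad(i\le r),\qquad y_i=\xi_i\quad(r<i\le m),\qquad \xi\sim\mathcal N(0,I).$$
Except in Proposition 4.1, we make three assumptions.

**(A1) Spectrum.** We have $\gamma_i=\gamma(i)$, where $\gamma=e^{-\varphi}$ and $\varphi\in C^1[1,\infty)$ is fixed, with $\varphi'>0$. The function $h=1/\varphi'$ is nondecreasing, and $h(u)/u$ is nonincreasing with limit less than $2$.

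**(A2) Signal.** The coefficients $c_i\sim\mathcal N(0,\lambda^{-1}\gamma_i^{2\beta})$, $i\le r$, are independent of one another and of $\xi$. The exponent $\beta\ge0$ is fixed.

**(A3) Limit.** Define $J$ by $\gamma(J)^{2+2\beta}=\lambda$. We consider a sequence of problems with $J\to\infty$ and $J/r\to0$.

Assumption (A1) includes $\gamma_i=i^{-\alpha}$ with $\alpha>1/2$, and $\gamma_i=e^{-\alpha i}$ with $\alpha>0$. In (A2), $\beta=0$ is the prior behind (1.1), and $\beta>0$ is a Gaussian version of the discrete Picard model of [14]. The signal meets the noise at the index $J$. Rescaling $M$ or $N$ does not change the iterates, so $J\to\infty$ is the small-noise limit.

The $y_i$ are independent centered Gaussians. For $i\le r$ their variance is $v(i)$, where
$$v(u)=1+(\gamma(u)/\gamma(J))^{2+2\beta}.$$

Positive constants $c,C$ depend only on $\varphi$, $\beta$ and parameters that have been fixed, and they may change from line to line. We write "w.h.p." for "with probability tending to one". The notation $X\le O_P(a)$ means that $X_+/a$ is bounded in probability. Put
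$$h_J=h(J),\qquad t_*=\gamma(J)^{-2},\qquad \mathcal V=\sum_{i\le J}\gamma_i^{-2}.$$

**Lemma 2.1.** *There is $a\in(0,2)$ such that, for $1\le u\le u'$,*
$$1\le \frac{h(u')}{h(u)}\le \frac{u'}{u}\le Ce^{a(\varphi(u')-\varphi(u))},\tag{2.1}$$
$$\sum_{i\le u}\gamma_i^{-2}\le Ch(u)\gamma(u)^{-2},\qquad \sum_{i>u}\gamma(i)^2\le Ch(u)\gamma(u)^2 .\tag{2.2}$$
*Moreover, $\mathcal V\asymp h_Jt_*$.*

*Proof.* Choose $a<2$ such that $h(u)\le au$ for large $u$. Integrating $\varphi'\ge1/(au)$ gives the last inequality of (2.1), and the others are part of (A1).

The first bound in (2.2) follows from $\gamma(u)/\gamma_i\le e^{-(u-i)/h(u)}$ and $h\ge h(1)$. For the second, (A1) gives $\gamma(u')\le\gamma(u)(u/u')^{u/h(u)}$. Hence the sum is at most $\gamma(u)^2(1+h(u)/(2-a))$ for large $u$.

Finally, $h\ge h_J/2$ on $[J/2,J]$ and $h_J\le h(1)J$. So at least $ch_J$ indices $i\le J$ satisfy $\gamma_i\le C\gamma(J)$, which gives the lower bound on $\mathcal V$. ∎

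For real $u\ge1$ and a polynomial $p$, define
$$T_u=\sum_{u<i\le m}y_i^2,\qquad S_u=\sum_{u<i\le r}\gamma_i^2y_i^2,\qquad Q_u(p)=\sum_{i\le u}p(\gamma_i^2)^2y_i^2\quad(u\le r).$$
Thus $T_u$ is the squared residual of the truncated GSVD. By (2.2),
$$\mathbb ES_u\le Ch(u)v(u)\gamma(u)^2 .\tag{2.3}$$
For $J\le u\le m$, it also gives
$$\mathbb E(T_J-T_u)=u-J+O(h_J),\qquad \operatorname{Var}(T_J-T_u)\le 8(u-J+1).\tag{2.4}$$
In particular, $T_J/m\to1$ in probability. If $Y$ is a sum of $j\ge1$ of the $y_i^2$, each with mean at least $v_0$, then the chi-square moment formula gives
$$\mathbb EY^{-1/4}\le C(jv_0)^{-1/4}.\tag{2.5}$$

Almost surely, gen-GKB terminates at step $r$. For $k\le r$, let $\theta_1^{(k)},\dots,\theta_k^{(k)}\in(0,\gamma_1]$ be the singular values of its bidiagonal matrix $B_k$. By [14, Theorem 4.3],
$$x_k=\sum_{i\le r}\bigl(1-p_k(\gamma_i^2)\bigr)\frac{y_i}{\gamma_i}z_i,\qquad p_k(t)=\prod_{j=1}^k\Bigl(1-\frac{t}{(\theta_j^{(k)})^2}\Bigr).$$
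By the definition of $x_k$, the polynomial $p_k$ minimizes $Q_r(p)$ subject to $\deg p\le k$ and $p(0)=1$, and $R_k=Q_r(p_k)+T_r$. Therefore $R_k$ is nonincreasing and $T_r\le R_k\le T_k$. A real subscript on $R$, $p$ or $t$ is rounded down.

Put
$$t_k=-p_k'(0)=\|B_k^\dagger\|_F^2\ge\gamma_1^{-2}.$$
For $0\le t\le1/t_k$, the product formula gives $1-t_kt\le p_k(t)\le1$. Hence $p_k(t)^2\ge(1-t_kt)_+^2\ge1-2t_kt$ for all $t\ge0$, and so
$$R_k\ge Q_u(p_k)+T_u-2t_kS_u\qquad(1\le u\le r).\tag{2.6}$$

We measure the error against the recoverable part of the solution:
$$\mathcal E_k=\Bigl\|x_k-\sum_{i\le J}c_iz_i\Bigr\|_{N^{-1}}^2 .$$
For $i\le J$, the posterior variance of $c_i$ is at least $\gamma_i^{-2}/2$. So no estimator of this target has mean square error below $\mathcal V/2$.

The posterior mean has coefficients $(1-1/v(i))y_i/\gamma_i$, and by (2.2) its mean square error for this target is $O(\mathcal V)$. Consequently, $\mathcal E_k=O_P(\mathcal V)$ holds exactly when $x_k$ lies within squared distance $O_P(\mathcal V)$ of the posterior mean.

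**Definition 2.1.** A rule that selects the index $k$

- is *optimal* if $\mathcal E_k=O_P(\mathcal V)$;
- *fails* if $\mathcal E_k/\mathcal V\to\infty$ in probability;
- *collapses* if $R_k-T_r=\|A(x_k-x_r)\|_{M^{-1}}^2=o_P(r)$.

A collapsing rule has squared prediction error $(1+o_P(1))r$, like the unregularized solution $x_r$. It also fails. Indeed, $T_J-R_k\le2\sum_{J<i\le r}(1-p_k(\gamma_i^2))y_i^2\le2(S_J\mathcal E_k)^{1/2}$ by Cauchy–Schwarz. In view of (2.3),
$$(T_J-R_k)/h_J\to\infty\ \text{ in probability}\quad\Longrightarrow\quad\text{the rule fails}.\tag{2.7}$$

## 3 Residual norms of genGKB_SPR

Define
$$\psi(k)=\varphi(k)+\log(1+h(k)),\qquad \nu(k)=\varphi^{-1}(\psi(k)).$$
By (A1), $\psi$ is increasing and Lipschitz, with $\psi'(k)\le1/h(k)+1/k$ almost everywhere. We shall compare step $k$ with GSVD truncation at $\nu(k)$.

### 3.1 Upper and lower bounds

The upper bound uses the classical device of annihilating the large eigenvalues and applying a Chebyshev polynomial to the rest [2]. For power-law spectra without noise, matching rates are proved in [19].

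**Lemma 3.1.** *Let $k,u\in[1,r]$ and $s=\varphi(u)-\psi(k)$. For every integer $P\ge2+\beta$,*
$$\mathbb E(R_k-T_u)_+\le C_P\,h(u)v(u)e^{2Ps}.$$

*Proof.* For integers $j,l\ge0$, put
$$p(t)=\prod_{i\le j}\Bigl(1-\frac t{\gamma_i^2}\Bigr)\left(\frac{\sin((2l+1)\arcsin z)}{(2l+1)z}\right)^{P},\qquad z=\frac{\sqrt t}{\gamma(j+1)} .\tag{3.1}$$
This is a polynomial of degree $j+Pl$ with $p(0)=1$. It vanishes at $\gamma_1^2,\dots,\gamma_j^2$, and for $i>j$,
$$|p(\gamma_i^2)|\le\min\Bigl\{1,\frac{\gamma(j+1)}{(2l+1)\gamma_i}\Bigr\}^P.$$

Take $l=\lfloor h(k)/(4Ph(1))\rfloor$ and $j=\lfloor k\rfloor-Pl$. Then $Pl\le k/4$ and $j+1\ge3k/4$. It follows that $h(j+1)\ge3h(k)/4$ and $\gamma(j+1)\le C\gamma(k)$. Also $2l+1\ge c_P(1+h(k))$. Therefore
$$R_k-T_u\le Q_u(p)\le C_Pe^{2Ps}\sum_{i\le u}(\gamma(u)/\gamma_i)^{2P}y_i^2 .$$
Take expectations, and use $v(i)\le v(u)(\gamma_i/\gamma(u))^{2+2\beta}$ together with (2.2). ∎

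For the lower bound, we must control all polynomials of degree $k$ at once, although some weights $y_i^2$ are very small.

**Lemma 3.2.** *There is a constant $C_0>0$ with the following property. Let $k\ge1$, define $\bar u$ by $\varphi(\bar u)=\psi(k)+C_0$, and suppose that $\bar u\le r$. Then there is a random variable $W$ with $\mathbb EW^{1/4}\le C(h(\bar u)v(\bar u))^{-1/4}$ such that*
$$p(-\gamma(\bar u)^2)^2\le W\,Q_{\bar u}(p)\qquad\text{whenever }\deg p\le k .$$

*Proof.* We interpolate $p$ at nodes chosen from disjoint groups of indices. Let
$$(s_1,s_2,\dots)=(\tfrac18,\tfrac14,\tfrac12,1,2,3,\dots),\qquad g_j=\log(s_{j+1}/s_j),\qquad j_0=\lceil h(k)\rceil+3.$$

*The groups.* Start at the point $\varphi(k)$ and move to the right. Lay down a gap of length $g_{j_0}$, a closed interval $I_{j_0}$, a gap of length $g_{j_0-1}$, and so on, ending with a gap of length $g_1$ and an interval $I_1$. Give $I_j$ the length $j^{-2}+1/h(k)$.

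The gaps have total length $\log(8\lceil h(k)\rceil+8)$, and the intervals have bounded total length. So the construction ends at $\psi(k)+O(1)$. Choose $C_0$ so that it ends before $\varphi(\bar u)$. Every point of $I_j$ is then within $\log j+C$ of $\varphi(\bar u)$.

For $j\le j_0$, let $G_j=\{i:\varphi(i)\in I_j\}$. Continue with the singletons $G_{j_0+l}=\{\lfloor k\rfloor+1-l\}$ for $1\le l\le\lfloor k\rfloor$. The values of $\varphi$ on $G_j$ exceed those on $G_{j+1}$ by at least $g_j$. For $j>j_0$, this holds because $1/h(k)\ge1/(j-3)\ge g_j$.

For $j\le j_0$, (2.1) gives $h\ge\max\{h(k),\,ch(\bar u)j^{-2}\}$ on $\varphi^{-1}(I_j)$. This interval therefore has length at least $1+ch(\bar u)j^{-4}$. For $j>j_0$, (2.1) gives $h(\bar u)\le C(1+h(k))^3\le Cj^3$. In both cases,
$$|G_j|\ge\max\{1,\;ch(\bar u)j^{-4}\}.\tag{3.2}$$

*Interpolation.* Choose $\sigma_j\in\{\gamma_i:i\in G_j\}$ to minimize $|p(\sigma_j^2)|$. With $Y_j=\sum_{i\in G_j}y_i^2$, we have $p(\sigma_j^2)^2\le Q_{\bar u}(p)/Y_j$. There are more than $k$ nodes, so Lagrange interpolation gives
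$$|p(-\gamma(\bar u)^2)|\le\sum_j|p(\sigma_j^2)|\prod_{l\ne j}\frac{1+\gamma(\bar u)^2/\sigma_l^2}{|1-\sigma_j^2/\sigma_l^2|}.$$

We have $\sigma_1\ge\gamma(\bar u)$ and $\sigma_{j+1}/\sigma_j\ge s_{j+1}/s_j$. The product of the numerators is thus at most $\prod_l(1+s_1^2/s_l^2)\le C$.

Each denominator is at least $|1-s_j^2/s_l^2|$. Extending their product to all $l\ge1$, $l\ne j$, only adds factors below one. For $j\ge4$, the sine product shows that the extended product equals
$$\tfrac12(4s_j^2-1)(16s_j^2-1)(64s_j^2-1).$$
For $j\le3$ it is a positive constant. It is therefore at least $cj^6$ for every $j$.

The inequality of the lemma follows with $W=C(\sum_jj^{-6}Y_j^{-1/2})^2$, which does not depend on $p$. By (2.5) and (3.2),
$$\mathbb EW^{1/4}\le C\sum_jj^{-3}\,\mathbb EY_j^{-1/4}\le C(h(\bar u)v(\bar u))^{-1/4}\sum_jj^{-2}.\qquad∎$$

**Lemma 3.3.** *Let $k,u\in[1,r]$ and $s=\varphi(u)-\psi(k)\ge C_0$. Then*
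$$\mathbb E(T_u-R_k)_+^{1/8}\le C\bigl(h(u)v(u)e^{-2s}\bigr)^{1/8}.$$

*Proof.* We have $\bar u\le u$ and $p_k(-t)\ge t_kt$ for $t\ge0$. Lemma 3.2 and (2.6) give
$$R_k-T_u\ge\frac{\gamma(\bar u)^4t_k^2}{W}-2t_kS_u\ge-\frac{WS_u^2}{\gamma(\bar u)^4}.$$
By Cauchy–Schwarz and Jensen, $\mathbb E(WS_u^2)^{1/8}\le(\mathbb EW^{1/4})^{1/2}(\mathbb ES_u)^{1/4}$. Now insert (2.3) and the three bounds
$$\gamma(u)\le Ce^{-s}\gamma(\bar u),\qquad v(u)\le v(\bar u),\qquad h(u)\le Ce^{2s}h(\bar u).\qquad∎$$

### 3.2 From residuals to errors

**Lemma 3.4.** *Let $k$ be a random index with $R_k\le T_J+O_P(h_J)$. Suppose that either $\psi(k)\le\varphi(J)+O_P(1)$ or $t_k=O_P(t_*)$. Then*
$$t_k=O_P(t_*),\qquad R_k=T_J+O_P(h_J),\qquad \mathcal E_k=O_P(\mathcal V).$$

*Proof.* Fix $L\ge C_0$, and let $\varphi(u)=\varphi(J)+L$. By (2.1), $u\le C_LJ\le r$ eventually, $h(u)\asymp h_J$, and $u-J\le Lh(u)$. Hence $T_J-T_u=O_P(h_J)$ and $S_u=O_P(h_J/t_*)$. From (2.6),
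$$Q_u(p_k)\le(1+t_k/t_*)\,O_P(h_J).\tag{3.3}$$

Apply Lemma 3.2 with the deterministic degree bound $\psi^{-1}(\varphi(J)+L-C_0)$, for which $\bar u=u$ and $W=O_P(1/h_J)$. On the event $\psi(k)\le\varphi(J)+L-C_0$, we obtain $(t_k/t_*)^2\le(1+t_k/t_*)O_P(1)$. Since $L$ is arbitrary, the first alternative implies the second. Also $R_k\ge T_J-2t_kS_J=T_J-O_P(h_J)$.

On the event $t_k\le e^{2L}t_*$, we have $0\le1-p_k(\gamma_i^2)\le t_k\gamma_i^2$ for $i>u$. Splitting the error at $J$ and $u$ gives
$$\mathcal E_k\le2\sum_{i\le J}\frac{\xi_i^2}{\gamma_i^2}+\frac{2\,(T_J-T_u+Q_u(p_k))}{\gamma(u)^2}+t_k^2S_u=O_P(h_Jt_*),$$
where we used (3.3). This event has probability as close to one as we wish when $L$ is large. ∎

Let $k_0=\lfloor\nu^{-1}(J)\rfloor\le J$. Then $k_0\to\infty$ and $0\le\varphi(J)-\psi(k_0)\le C$. Lemmas 3.1 and 3.4 give
$$t_{k_0}=O_P(t_*),\qquad R_{k_0}=T_J+O_P(h_J),\qquad\mathcal E_{k_0}=O_P(\mathcal V).\tag{3.4}$$
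So an optimal iterate always exists, and the failures below are due to the stopping rule. The next lemma will exclude stopping too early.

**Lemma 3.5.** *Let $l$ range over a set of positive integers with $\varphi(J)-l\ge\varphi(1)$. Put $u_l=\varphi^{-1}(\varphi(J)-l/2)$ and $H_l=h(u_l)v(u_l)$. Let $X_l\ge0$ satisfy $\mathbb EX_l^{1/8}\le C(H_le^{-l})^{1/8}$. Then, for large $L$, with probability at least $1-Ce^{-cL}$,*
$$T_{u_l}-X_l\ge T_J+h_Je^{cl}\qquad\text{for all such }l\ge L .$$

*Proof.* Put $\delta=(2-a)/4$. By (2.1) and $v(u_l)\ge e^l$, we have $H_l\ge ch_Je^{2\delta l}$.

For large $l$, the interval $(u_l,u_l+h(u_l)+1]$ lies below $J$. It contains at least $\max\{1,h(u_l)\}$ indices, each with $v(i)\ge cv(u_l)$. By (2.5) and Markov's inequality,
$$\mathbb P(T_{u_l}-T_J<2H_le^{-\delta l})\le Ce^{-\delta l/4},\qquad\mathbb P(X_l>H_le^{-\delta l})\le Ce^{-l/16}.$$
Outside these events, $T_{u_l}-X_l-T_J\ge ch_Je^{\delta l}$. Sum the probabilities over $l\ge L$. ∎

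## 4 Regularization properties of the GCV stopping rule

In this section we also assume that the limit
$$\kappa=\lim_{u\to\infty}\frac{u\varphi'(u)}{\log u}\in[0,\infty]$$
exists, and we put $\mu=e^{1/\kappa}\in[1,\infty]$. Polynomial decay has $\mu=\infty$, and exponential decay has $\mu=1$.

Let $\hat k$ be the smallest minimizer of (1.2) over $1\le k\le K$, where $K\le\min\{r,m-1\}$ is a deterministic integer. We call the rule *uncapped* if $K=\min\{r,m-1\}$.

### 4.1 The first-order threshold

The following lemma shows that $\mu$ is the number of noise components fitted per step.

**Lemma 4.1.**

1. *We have $\nu(k)/k\to\mu$ as $k\to\infty$. If $\mu<\infty$, then $\nu'(k)\le\mu+o(1)$ almost everywhere.*
2. *Fix $\mu'\in[1,\mu)$. If $k\le r$ and $J\le u\le\min\{\mu'k,r\}$, then $R_k\le T_u+o_P(1)$.*
3. *If $\mu<\infty$, then for every $\varepsilon>0$,*
$$\max_{k_0\le k\le r}\{T_J-R_k-(\mu+\varepsilon)(k-k_0)\}\le O_P(h_J).$$

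*Proof.* If $\kappa<\infty$, then $\log(1+h(k))\sim\log k$. For fixed $z\ge1$, it follows that
$$\frac{\varphi(zk)-\psi(k)}{\log k}\to\kappa\log z-1.$$
If $\kappa=\infty$ and $z>1$, the quotient tends to $\infty$. Hence $\nu(k)/k\to\mu$. Moreover,
$$\nu'(k)=\psi'(k)h(\nu(k))\le\Bigl(1+\frac{h(k)}k\Bigr)\frac{\nu(k)}k,$$
and $h(k)\le Ck/\log k$ for $k\ge2$ when $\mu<\infty$. This proves part 1.

In part 2, we have $k\to\infty$, $\varphi(u)-\psi(k)\le-c\log k$, and $h(u)v(u)\le Ck$. Apply Lemma 3.1 with $P$ large.

For part 3, take $\varepsilon<1$, a large $L$, and $D\ge Lh_J$. Put $u=J+(\mu+2\varepsilon)D$. If $D\le J$, then $h(u)\le Ch_J$. If $D>J$, then $h(u)\le CD/\log D$. In both cases $h(u)\le CD/\log(D/h_J)$. By part 1, $\nu(k_0+D)\le J+(\mu+\varepsilon)D$ once $J$ is large. Thus
$$\varphi(u)-\psi(k_0+D)\ge\varepsilon D/h(u)\ge c\varepsilon\log(D/h_J).$$

By Lemma 3.3, except with probability $C_\varepsilon(D/h_J)^{-c\varepsilon}$,
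$$R_k\ge T_{\min\{u,r\}}-\varepsilon D\qquad\text{for all }k\le\min\{k_0+D,r\}.$$
(This inequality is automatic when $u>r$.) By (2.4) and Chebyshev's inequality, $T_J-T_{\min\{u,r\}}\le(\mu+3\varepsilon)D$ except with probability $C_\varepsilon/D$.

Sum these probabilities over $D=(1+\varepsilon)^lLh_J$, $l\ge0$. The sum tends to zero as $L\to\infty$, uniformly over the problems. Outside the exceptional event, every $k\ge k_0$ satisfies
$$T_J-R_k\le(\mu+4\varepsilon)\bigl((1+\varepsilon)(k-k_0)+Lh_J\bigr).$$
Since $\varepsilon$ is arbitrary, part 3 follows. ∎

The quotient $(m-\mu k)/(m-k)^2$ is below its initial value exactly when $\mu+k/m>2$. This explains the form of the next theorem. Its hypothesis $\nu(K)/J\to\infty$ says that the cap lies well beyond the optimal iteration.

**Theorem 4.1.** *Suppose that $\nu(K)/J\to\infty$ and that $\tau=\lim\min\{K,r/\mu\}/m$ exists.*

*(a) If $\mu+\tau<2$, the GCV rule is optimal.*

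*(b) If $\mu+\tau>2$, it fails.*

*(c) Suppose that $r/m\to\rho\in[0,1]$. The uncapped rule is optimal if $\mu<1+\sqrt{1-\rho}$, and it collapses if $\mu>1+\sqrt{1-\rho}$.*

*Proof.* (a) Fix $\tau'$ with $\tau<\tau'<2-\mu$. By (3.4), $m\,\mathrm{GCV}(k_0)\to1$ in probability, and $k_0\le K$ eventually.

Along the problems with $K>\tau'm$, we must have $r/m\to\mu\tau$. Since $1-\mu\tau\ge(1-\tau)^2$, all $k>\tau'm$ then satisfy
$$m\,\mathrm{GCV}(k)\ge\frac{T_r/m}{(1-\tau')^2}\ge\frac{(1-\tau)^2}{(1-\tau')^2}-o_P(1).$$
Hence $\hat k\le\tau'm$ w.h.p.

Put $D=\hat k-k_0$ and $m'=m-k_0$, so that $-o(1)\le D/m'\le\tau'$. Comparison with $k_0$ gives
$$R_{\hat k}\le R_{k_0}\Bigl(1-\frac D{m'}\Bigr)^2=T_J-\frac{T_J}{m'}\Bigl(2-\frac D{m'}\Bigr)D+O_P(h_J).$$
Choose $\varepsilon>0$ with $\mu+2\varepsilon<2-\tau'$. Then w.h.p.
$$R_{\hat k}\le T_J-(\mu+2\varepsilon)D_++3D_-+O_P(h_J),\tag{4.1}$$
where $D_\pm$ are the positive and negative parts of $D$. Lemma 4.1(3) now gives $D_+=O_P(h_J)$. As $\nu(\hat k)\le J+2D_+$, it follows that $\psi(\hat k)\le\varphi(J)+O_P(1)$.

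It remains to bound $D_-$. Suppose that $\varphi(J)-l-1<\psi(\hat k)\le\varphi(J)-l$ for an integer $l\ge0$. Since $\psi'\ge1/h_J$ below $J$, we have $D_-\le(l+1)h_J$. By monotonicity of the residual,
$$R_{\hat k}\ge T_{u_l}-X_l,\qquad X_l=\bigl(T_{u_l}-R_{\psi^{-1}(\varphi(J)-l)}\bigr)_+ .$$
For $l\ge2C_0$, Lemma 3.3 with $s=l/2$ verifies the hypothesis of Lemma 3.5. Outside an event of probability $Ce^{-cL}$, either $l<L$ or, by (4.1),
$$e^{cl}\le3(l+1)+O_P(1).$$
Thus $l=O_P(1)$ and $D_-=O_P(h_J)$. By (4.1), Lemma 3.4 applies and proves (a). It also yields
$$m\,\mathrm{GCV}(\hat k)\to1\quad\text{in probability}.\tag{4.2}$$

(b) Every $k\le K$ satisfies
$$R_{\hat k}\le(1-k/m)^{-2}R_k.\tag{4.3}$$

First let $\mu>2$, and fix $\mu'\in(2,\mu)$. Put $u=(J\min\{r,\nu(K)\})^{1/2}$ and $k=\min\{K,\lceil u/\mu'\rceil\}$. Then $R_k\le T_u+o_P(u)$. For $k=K$, this follows from Lemma 3.1, because $u=o(\nu(K))$ forces $\varphi(u)-\psi(K)\to-\infty$. Otherwise it follows from Lemma 4.1(2). Since $J=o(u)$ and $u=o(m)$, (4.3) and (2.4) give
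$$T_J-R_{\hat k}\ge(1-2/\mu'-o_P(1))\,u.$$

Now let $\mu\le2$, so that $\tau>0$ and $\mu>1$. Fix $\tau'\in(0,\tau)$ and $\mu'\in(1,\mu)$ with $\mu'+\tau'>2$. Take $k=\lfloor\tau'm\rfloor$ and $u=\mu'k\le r$. Lemma 4.1(2) and (4.3) give
$$\frac{R_{\hat k}}m\le\frac{1-\mu'\tau'}{(1-\tau')^2}+o_P(1),$$
and the fraction on the right is less than one. In both cases (2.7) applies.

(c) Here $\tau=\rho/\mu$. For finite $\mu$, the number $\mu+\tau-2$ has the sign of $(\mu-1)^2-(1-\rho)$. Only the collapse remains to be proved.

If $\mu=\infty$, take $k=\lceil\varepsilon r\rceil$ with $\varepsilon<1/4$. Lemma 4.1(2) and (4.3) give $R_{\hat k}\le T_r+C\varepsilon r$ w.h.p., which suffices.

Let $1+\sqrt{1-\rho}<\mu<\infty$. By Lemma 4.1(3) and monotonicity, $R_k\ge T_J-\mu k-o_P(r)$ uniformly in $k$. Hence, uniformly for $z=k/r\le1/\mu$,
$$\frac{m^2\mathrm{GCV}(k)-T_J}{r}\ge F(z)-o_P(1),\qquad F(z)=-\frac{z(\rho z+\mu-2)}{(1-\rho z)^2}.$$
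We have $F(1/\mu)<0$, and $F$ is strictly decreasing wherever it is negative. So $1/\mu$ is its unique minimizer on $[0,1/\mu]$.

At $k=\lceil r/\mu'\rceil$ with $1<\mu'<\mu$, Lemma 4.1(2) gives $R_k\le T_J-r+o_P(r)$. For any $\varepsilon>0$, the left side above is therefore at most $F(1/\mu)+\varepsilon+o_P(1)$ at this $k$, provided $\mu'$ is close enough to $\mu$.

It follows that $\hat k\ge zr$ w.h.p. for every $z\in(0,1/\mu)$. Lemma 4.1(2) then gives $R_{\hat k}-T_r\le(1-\mu'z)r+o_P(r)$. Let $\mu'\uparrow\mu$ and $z\uparrow1/\mu$. ∎

For slow decay, the collapse needs no regularity. The next statement covers $\gamma_i\asymp i^{-\alpha}$ for every $\alpha>0$, with repeated values allowed.

**Proposition 4.1.** *Drop (A1)–(A3) and the assumption on $\kappa$, and let $r\to\infty$. Suppose that, for every $\varepsilon\in(0,1)$,*
$$\gamma_{\lceil\varepsilon r\rceil}/\gamma_r=o(r),\qquad\sum_{\varepsilon r<i\le r}y_i^2=O_P(r).$$
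*Then the minimizer of (1.2) over all steps $k<m$ up to termination collapses.*

*Proof.* Use (3.1) with $P=1$, $j=l=\lceil\varepsilon r\rceil$, $\varepsilon<1/8$, and $\gamma_{j+1}$ in place of $\gamma(j+1)$. It gives
$$R_{2j}-T_r\le\Bigl(\frac{\gamma_j}{j\gamma_r}\Bigr)^2\sum_{j<i\le r}y_i^2=o_P(r).$$
If gen-GKB terminates before step $2j$, use its last step instead. Since $T_r\le2m$ w.h.p., (4.3) gives $R_{\hat k}-T_r\le C\varepsilon r+o_P(r)$. ∎

### 4.2 Square and nearly square problems

Theorem 4.1 leaves out the important case $\mu=\rho=1$. There the last few iterations decide the outcome.

**Theorem 4.2.** *Let $\kappa=\infty$ and $d=m-r=o(m)$, and let the rule be uncapped.*

*(a) Let $d=0$. The rule is optimal if $\limsup h(m)/\log m<4/\pi^2$. It collapses if $\liminf h(m)/\log m>4/\pi^2$.*

*(b) Let $d\ge1$, and suppose that*
$$\frac{h(r)\log(1+h(r))}{\sqrt{md}}\to\omega\in[0,\infty].$$
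*If $d\to\infty$, the rule is optimal for $\omega<1$ and collapses for $\omega>1$. If $d$ is constant, there are events $\Omega$ such that*
$$\mathbb P(\Omega)\to\mathbb P(\chi_d^2<d\omega^2),\qquad(R_{\hat k}-T_r)\mathbf 1_\Omega=o_P(r),\qquad\mathcal E_{\hat k}\mathbf 1_{\Omega^c}=O_P(\mathcal V).$$

*Proof.* Let $\Omega=\{\hat k>0.9m\}$. Apply Theorem 4.1(a) with $K=\lfloor0.9m\rfloor$. It shows that the rule is optimal on $\Omega^c$. By (4.2), the minimum of $m\,\mathrm{GCV}(k)$ over $k\le0.9m$ tends to one in probability.

*Reduction to the last iterations.* Put $H=11h(r)\log r$. Then $H\to\infty$ and $H=o(r)$. For $0.9m<k\le r-H$, we have $\varphi(k+H)-\psi(k)\ge10\log r$, so Lemma 3.3 gives
$$\mathbb P(R_k<T_{k+H}-1)\le Cr^{-2}.$$
For $k>r-H$, the bound $R_k\ge T_{k+H}$ is automatic.

Take a union bound, and apply the strong law of large numbers to $y_m^2,y_{m-1}^2,\dots$, each divided by its mean. W.h.p., all admissible $k$ with $0.9m<k\le m-2H$ satisfy $R_k\ge(m-k)/4$, and thus $m\,\mathrm{GCV}(k)\ge2$.

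So $\Omega$ implies $\hat k>m-2H$ w.h.p. In that case $R_{\hat k}\le T_{m-2H}=o_P(r)$, which is collapse. It remains to decide whether $m\,\mathrm{GCV}$ drops below one near the end.

(a) Let $\ell_i=\prod_{j\ne i}|1-\gamma_i^2/\gamma_j^2|^{-1}$ be the modulus at zero of the $i$th Lagrange basis polynomial for the nodes $\gamma_1^2,\dots,\gamma_m^2$. Cauchy–Schwarz, with its equality case, gives
$$R_{m-1}=\Bigl(\sum_i\ell_i^2/y_i^2\Bigr)^{-1}.$$
A standard normal variable $\eta$ satisfies $\mathbb Ee^{-t/\eta^2}=e^{-\sqrt{2t}}$. Therefore
$$R_{m-1}\overset{\rm law}=\eta^2/\Lambda^2,\qquad\Lambda=\sum_i\ell_i/\sqrt{v(i)} .\tag{4.4}$$

Write $(q)_l=\prod_{j=1}^l(1-q^j)$. For $0<q<1$, Gauss's binomial theorem states that
$$\prod_{l=1}^B(1+q^l)=\sum_{l=0}^B\frac{q^{l(l+1)/2}\,(q)_B}{(q)_l(q)_{B-l}}.$$
Hence $\prod_{l\le B}(1+q^l)\le\sum_{l=0}^Bq^{l(l+1)/2}/(q)_l$, with equality in the limit $B\to\infty$.

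For an upper bound on $\Lambda$, take $q=e^{-2/h(m)}$. Since $|\varphi(i)-\varphi(j)|\ge|i-j|/h(m)$, comparison factor by factor gives
$$\ell_{m-l}\le\frac{q^{l(l+1)/2}}{(q)_l(q)_\infty}.$$
Summing over $l$,
$$\Lambda\le\prod_{l\ge1}\coth\frac l{h(m)}\le\exp\Bigl(h(m)\int_0^\infty\log\coth t\,dt\Bigr)=e^{\pi^2h(m)/8}.$$
Under the first hypothesis, $\Lambda^2\le m^{1-c}$ and $H=O(\log^2m)$. For all $k>m-2H$, we get $m\,\mathrm{GCV}(k)\ge mR_{m-1}/(2H)^2$, which tends to $\infty$ in probability by (4.4). Thus $\mathbb P(\Omega)\to0$.

Under the second hypothesis, $h(m)\to\infty$. Put $B=\lceil h(m)\log m\rceil=o(m)$, $\tilde h=h(m-2B)\sim h(m)$, and $q=e^{-2/\tilde h}$. For $i,j\ge m-2B$, we have $|\varphi(i)-\varphi(j)|\le|i-j|/\tilde h$. All factors of $\ell_i$ with $j<i$ exceed one. Hence
$$\ell_{m-l}\ge\frac{q^{l(l+1)/2}}{(q)_l(q)_B}\qquad(0\le l\le B).$$
Since $v\le2$ at these indices,
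$$\sqrt2\,\Lambda\ge\prod_{l\le B}\coth\frac l{\tilde h}\ge\exp\Bigl(\tilde h\int_{1/\tilde h}^{B/\tilde h}\log\coth t\,dt\Bigr)=e^{(\pi^2/8-o(1))h(m)}.$$
So $m\,\mathrm{GCV}(m-1)=mR_{m-1}\to0$ in probability, and $\mathbb P(\Omega)\to1$.

(b) Put $\Delta=\sqrt{md}$. Then $\Delta\ge\sqrt m$, $d=o(\Delta)$ and $\Delta=o(m)$.

Let $0<\omega'<\omega$ and $k=r-\lceil\omega'\Delta\rceil$. Since $\omega>0$, we have $h(k)\sim h(r)\ge r^{1/3}$ eventually. Thus
$$\varphi(r)-\psi(k)\le\frac{\lceil\omega'\Delta\rceil}{h(k)}-\log(1+h(k))\le-c\log r.$$
Lemma 3.1 with large $P$ gives $R_k\le T_r+o_P(1)$, and so
$$m\,\mathrm{GCV}(k)\le\frac{T_r+o_P(1)}{\omega'^2d}.\tag{4.5}$$

Conversely, let $\omega<\omega''<\omega'<\infty$ and $k_*=r-\omega'\Delta$. For all $k\ge k_*$,
$$m\,\mathrm{GCV}(k)\ge\frac{mT_r}{(d+\omega'\Delta)^2}=(1+o(1))\frac{T_r}{\omega'^2d}.\tag{4.6}$$

Indices with $m-2H<k<k_*$ exist only if $2H>\omega'\Delta$. Along such problems $h(r)\ge r^{1/3}$ eventually, so $H\le C\Delta$ and $h(r)=o(\Delta)$. With $u=k_*+\omega''\Delta$, we have
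$$\varphi(u)-\psi(k_*)\ge\frac{\omega''\Delta}{h(r)}-\log(1+h(r))\ge\frac{c\Delta}{h(r)}\to\infty .$$
Lemma 3.3 gives $R_{k_*}\ge T_u-o_P(\Delta)\ge c\Delta$ w.h.p. All these indices therefore satisfy $m\,\mathrm{GCV}(k)\ge cm\Delta/H^2\to\infty$.

Finally, $T_r$ has the law $\chi_d^2$. Let $\omega'\to\omega$ in (4.5) and (4.6). For constant $d$, this gives the stated limit of $\mathbb P(\Omega)$. For $d\to\infty$, use $T_r/d\to1$. ∎

### 4.3 Model spectra

Table 4.1 applies the two theorems to five families that satisfy (A1). Each entry follows by computing $h=1/\varphi'$. We write
$$\alpha_\rho=\frac1{2\log(1+\sqrt{1-\rho})},\qquad\mathcal L(i)=\int_1^i\frac{du}{\log(eu)}\sim\frac i{\log i}.$$

**Table 4.1.** Behavior of the uncapped GCV rule.

| $\gamma_i$ | $r/m\to\rho<1$ | $m-r\ge1$ constant | $m=r$ |
|---|---|---|---|
| $i^{-\alpha}$, $\alpha>1/2$ | collapses | collapses | collapses |
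| $e^{-\alpha\log^2(ei)}$ | optimal if $\alpha>\alpha_\rho$; collapses if $\alpha<\alpha_\rho$ | collapses | collapses |
| $e^{-\alpha i^\sigma}$, $0<\sigma<1$ | optimal | optimal if $\sigma>1/2$; collapses if $\sigma\le1/2$ | collapses |
| $e^{-\alpha\mathcal L(i)}$ | optimal | optimal | optimal if $\alpha>\pi^2/4$; collapses if $\alpha<\pi^2/4$ |
| $e^{-\alpha i}$ | optimal | optimal | optimal |

In the third and fourth rows, the cap $K=\min\{r,\lfloor m/2\rfloor\}$ restores optimality by Theorem 4.1(a). In the first row, $\nu(k)\asymp k^{1+1/\alpha}$, so Theorem 4.1(b) shows that the rule fails for every cap with $K/k_0\to\infty$.

## 5 A corrected stopping rule

The number $t_k=|p_k'(0)|$ is a known measure of the regularization performed by conjugate gradients [8,10], and LSQR already updates it for its condition estimate [16]. We combine it with Girard's randomized trace [6].

Draw one vector $e\sim\mathcal N(0,M)$ independently of the data, and put $\zeta=U_A^\top L_Me$. Let $x^e(t)$ solve (1.1) with data $e$ and regularization parameter $1/(2t)$. Define
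$$\mathrm{df}(t)=e^\top M^{-1}Ax^e(t)=\sum_{i\le r}f_i(t)\zeta_i^2,\qquad f_i(t)=\frac{2t\gamma_i^2}{1+2t\gamma_i^2}.$$
The corrected rule selects the index $\tilde k$ that minimizes
$$\frac{R_k}{(m-\mathrm{df}(t_k))^2}\qquad\text{over }1\le k\le r\text{ with }\mathrm{df}(t_k)\le m/4.\tag{5.1}$$
If no index qualifies, set $\tilde k=1$.

The rule uses neither $\lambda$, $\beta$ nor the GSVD, and it is invariant under rescaling of $M$. A single further gen-GKB run, started from $e$, approximates $\mathrm{df}(t)$ for all the required $t$. The theorem assumes exact values.

**Theorem 5.1.** *Under (A1)–(A3), the rule (5.1) is optimal.*

*Proof.* Write $\mathrm{df}(t)=\hat J+D^>(t)-D^<(t)$, where
$$\hat J=\sum_{i\le J}\zeta_i^2,\qquad D^>(t)=\sum_{J<i\le r}f_i(t)\zeta_i^2,\qquad D^<(t)=\sum_{i\le J}(1-f_i(t))\zeta_i^2 .$$
We have $\hat J=o_P(m)$. By $f_i(t)\le2t\gamma_i^2$, (2.2) and (3.4), we also have $D^>(t_{k_0})=O_P(h_J)$. So $k_0$ is admissible w.h.p.

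Put $\tilde t=t_{\tilde k}$, $m'=m-\hat J$ and $D=D^>(\tilde t)-D^<(\tilde t)$. Comparison with $k_0$ gives
$$R_{\tilde k}\le(T_J+O_P(h_J))(1-D/m')^2,$$
where $-o_P(1)\le D/m'\le1/4$. As in (4.1), w.h.p.
$$R_{\tilde k}\le T_J-1.7D^>(\tilde t)+3D^<(\tilde t)+O_P(h_J).\tag{5.2}$$

*The rule does not stop too early.* For $l\ge1$, let $D_l=D^<(t_*e^{-2l-2})$. Then
$$\mathbb ED_l\le\sum_{i\le J}\min\{1,e^{2l+2-2(J-i)/h_J}\}\le Clh_J.$$
Hence $\sup_ll^{-3}D_l\le\sum_ll^{-3}D_l=O_P(h_J)$.

Suppose that $t_*e^{-2l-2}<\tilde t\le t_*e^{-2l}$. Then $\varphi(J)-l\ge\varphi(1)$, because $\tilde t\ge\gamma_1^{-2}$. By (2.6),
$$R_{\tilde k}\ge T_{u_l}-X_l,\qquad X_l=2t_*e^{-2l}S_{u_l},$$
and (2.3) gives $\mathbb EX_l\le CH_le^{-l}$. Apply Lemma 3.5 and (5.2). Outside an event of probability $Ce^{-cL}$, either $l<L$ or $e^{cl}\le l^3O_P(1)$. Therefore $t_*/\tilde t=O_P(1)$ and $D^<(\tilde t)=O_P(h_J)$.

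*The rule does not stop too late.* For every $z\ge0$,
$$1-(1-z)_+^2\le\frac{25}{16}\cdot\frac{2z}{1+2z}.$$
Since $p_{\tilde k}(t)^2\ge(1-\tilde tt)_+^2$, this gives
$$T_J-R_{\tilde k}\le\frac{25}{16}\sum_{J<i\le r}f_i(\tilde t)y_i^2 .$$

Write $y_i=\sqrt{v(i)}\,\eta_i$. By (2.2), $\sum_{J<i\le r}(v(i)-1)\eta_i^2=O_P(h_J)$. The random walk with steps $\frac{25}{16}\eta_i^2-1.6\zeta_i^2$ has negative drift, so its supremum is $O_P(1)$. Thus
$$\max_{j\le r}\sum_{J<i\le j}\Bigl(\frac{25}{16}y_i^2-1.6\zeta_i^2\Bigr)\le O_P(h_J).$$

The weights $f_i(\tilde t)$ lie in $[0,1]$ and decrease with $i$. Summation by parts therefore gives $T_J-R_{\tilde k}\le1.6D^>(\tilde t)+O_P(h_J)$. With (5.2), this yields $D^>(\tilde t)=O_P(h_J)$.

If $\tilde t\ge e^{2L}t_*$, then $f_i(\tilde t)\ge2/3$ for $J<i\le J+Lh_J$. In that case $D^>(\tilde t)\ge Lh_J/3$, outside an event of probability at most $C/L$. Hence $\tilde t=O_P(t_*)$.

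By (5.2), $R_{\tilde k}\le T_J+O_P(h_J)$. Lemma 3.4 completes the proof. ∎

## 6 Conclusion

For Gaussian signals and regular spectra, we have located the boundary between success and failure of the GCV rule for genGKB_SPR, and hence for LSQR. The boundary lies strictly between polynomial and exponential decay, and it depends on the number of observations in excess of the rank. A formula that is order optimal for the truncated SVD under polynomial decay thus fails for the Krylov iterates on the same spectra. The corrected rule (5.1) is order optimal on both sides of the boundary.

The results are asymptotic, hold in probability, and use the $N^{-1}$-norm. We have not tested the corrected rule numerically. We have also not treated rounding errors, the remaining cases of equality in the thresholds, or implementations that stop at the first local minimum of the GCV function.
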